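# Exact Normalization of Sparse Tensor Processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sparse tensor processes generate a random number of entries, but they are fitted to data in which that number is known. The NEST model of Tillinghast and Zhe (2021) bridges this gap by replacing its Gamma processes with Dirichlet processes. We ask which exchangeable tensor processes permit such a step, and show that very few do. First, we consider cubic observation windows, as in NEST. If entries on disjoint nodes are independent and old nodes can recombine, the process must be driven by a product of Gamma processes. The product form is a conclusion, derived from a Brunn–Minkowski inequality for the intensity. Next, we allow windows of all shapes and obtain a complete classification without either hypothesis. Finally, we include entry values. Normalization remains exact if and only if the value model is stationary in the logarithms of the sociabilities.

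## 1. Introduction

Records of multiway interactions, such as (*user*, *movie*, *time*) ratings, form tensors in which few of the possible entries are present. Sparse tensor processes model this by placing the nodes of each mode on a half-line and treating the present entries as a point process. A dataset is the part of the process inside a bounded window.

NEST (Tillinghast and Zhe, 2021) has two forms. Its sparsity guarantee concerns a Poisson process whose intensity is a product of Gamma processes. Its inference algorithm concerns $N$ independent draws from a product of Dirichlet processes. The authors pass from the first form to the second by conditioning on $N$, and they do likewise for a sum of products. Tillinghast et al. (2022) take the same step for hierarchical Gamma processes.

However, the step is not automatic. Given the intensity, the entries of a Poisson process are always independent draws from the normalized intensity. But conditioning on $N$ usually changes the law of that normalized intensity, so the correct prior depends on the sample size. This raises a question that, to our knowledge, has not been studied: *which tensor processes have a fixed-size form whose prior is free of $N$?*

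To answer it, we start from an arbitrary exchangeable point process, with no Poisson structure, low-rank form or finite moments assumed. Specifically, we first show that on cubic windows two natural conditions single out the product of Gamma processes. Next, we classify all solutions for rectangular windows. They are obtained by splitting the modes into groups and giving each group one Gamma process. Finally, we determine all admissible models for the entry values.

As a result, three choices in the first NEST model are forced by one requirement: the product intensity, the Gamma law, and a stationary dependence on log-sociabilities. The sum-of-products and hierarchical extensions do not meet the requirement.

## 2. Background

**Tensor Processes.** An entry of a $K$-mode tensor has an index $\boldsymbol\theta\in\mathbb R_+^K$, which lists the locations of its nodes, and a value in $\mathcal Y=[-\infty,\infty]$. A *window* is a box $B_{\mathbf a}=\prod_k[0,a_k)$ with all $a_k>0$. It is a *cube*, written $B_\alpha$, if all $a_k=\alpha$.

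A *tensor process* $T$ is an almost surely nonempty point process on $\mathbb R_+^K\times\mathcal Y$ with two properties. First, the number $N_{\mathbf a}$ of entries in each window, counted with repeats, is finite. Second, $T$ is *exchangeable*: its law is unchanged when two disjoint half-open intervals of equal length in one mode are swapped by translation. Dropping the values gives the *index process*.

The *pattern* $F$ of $n$ ordered entries consists of $K$ partitions of $\{1,\dots,n\}$, recording which entries share a node in each mode.

**Gamma Processes and NEST.** For $c>0$, let $\Gamma\mathrm P(c)$ be the law of the completely random measure $W$ for which $W(A)$ is Gamma distributed with shape $|A|/c$ and scale $c$. Let $\Gamma\mathrm P(0)$ denote Lebesgue measure $\lambda$. For $c>0$, the normalized restriction of $W$ to a window is a Dirichlet process (DP), independent of the total mass (Ferguson, 1973). The NEST index process is the Poisson point process

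$$
\mathrm{PPP}(z\,W_1\times\cdots\times W_K),\qquad W_k=\sum_j w^k_j\,\delta_{\theta^k_j}\sim\Gamma\mathrm P(c_k)\ \text{ independently}, \tag{1}
$$

where $z,c_1,\dots,c_K>0$. The weights $w^k_j$ are called sociabilities. The original model has $z=c_k=1$; other constants rescale the axes and the intensity. Its extension to $R$ communities is

$$
\mathrm{PPP}\Big(\sum_{r=1}^R W_{1,r}\times\cdots\times W_{K,r}\Big),\qquad W_{k,r}\sim\Gamma\mathrm P(1)\ \text{ independently}. \tag{2}
$$

## 3. Characterization

We call $T$ *normalizable* on $B_{\mathbf a}$ if its restriction to $B_{\mathbf a}$ can be sampled as follows. Draw a count $N$ and, **independently**, a random probability measure $P_{\mathbf a}$. Then draw $N$ entries i.i.d. from $P_{\mathbf a}$.

Equivalently, the conditional laws of the entries given $N_{\mathbf a}=n$ are those of the initial segments of one exchangeable sequence. The law of $P_{\mathbf a}$ may depend on the window in any way. All proofs are in the supplementary material.

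### 3.1. Entry Indices on Cubes

An index process is *dissociated* if its restrictions to $\prod_kA_k$ and $\prod_kA_k'$ are independent whenever $A_k\cap A_k'=\emptyset$ for every $k$. It is *recombining* if, with positive probability, it contains $K$ pairwise node-disjoint entries and a further entry that takes its mode-$k$ node from the $k$-th of them, for each $k$. For $K=2$, this says only that a path with three edges can occur.

**Theorem 3.1.** *An index process is dissociated, recombining and normalizable on every cube if and only if it has the form (1).*

The main step shows that the process has a random intensity $\xi$ satisfying

$$
\xi\big([0,\alpha)^K\big)^{1/K}+\xi\big([\alpha,2\alpha)^K\big)^{1/K}\le\xi\big([0,2\alpha)^K\big)^{1/K}\qquad a.s. \tag{3}
$$

For a product measure, (3) follows from Hölder's inequality. We prove that in our setting it forces $\xi$ to be a product.

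**Corollary 3.1.1.** *Let $K\ge2$. None of the following is normalizable on all cubes: process (2) with $R\ge2$; the hierarchical Gamma process of Tillinghast et al. (2022), with scalar locations; process (1) with repeated entries merged.*

Thus no prior free of $N$ reproduces (2) at all sizes. The second NEST model is a valid model in its own right, but it is not the conditional form of (2).

### 3.2. Entry Indices on All Windows

The modes of a real tensor differ in size, so it is natural to give each its own window length. In that case no further hypothesis is needed.

**Theorem 3.2.** *An index process is normalizable on every window if and only if it is*

$$
\mathrm{PPP}\Big(Z\cdot\prod_{G\in\mathcal G}W_G\Big). \tag{4}
$$

*Here $\mathcal G$ is a fixed partition of the modes, $W_G\sim\Gamma\mathrm P(c_G)$ on $\mathbb R_+^G$ for constants $c_G\ge0$, $Z$ is a positive random variable, and all factors are independent.*

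The modes within a group always repeat together, so they act as one mode. A mode with $c_G=0$ never reuses a node. Apart from these two degeneracies and the random scale, (4) is NEST.

**Corollary 3.2.1.** *For such a process, fix a window and a mode. Almost surely, the number of distinct nodes among $N$ draws either equals $N$ for all $N$, or is asymptotic to a constant times $\log N$.*

In particular, exact normalization on all windows excludes growth of order $N^\sigma$ with $0<\sigma<1$.

### 3.3. Entry Values

NEST uses the sociabilities to generate values as well as indices. The values may then reveal the total mass, which normalization discards. For a vector $\mathbf s$ of log-sociabilities and $\mathbf u\in\mathbb R^K$, let $\mathbf s+\mathbf u$ be the result of adding $u_k$ to every coordinate that belongs to mode $k$.

**Theorem 3.3.** *Let $T$ be a tensor process with index process (1). The following are equivalent.*

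*(a) $T$ is normalizable on every cube.*

*(b) $T$ is normalizable on every window.*

*(c) For some random distributions $\rho_{\mathbf i}$ on $\mathcal Y$,*

$$
T\sim\mathrm{PPP}\Big(z\sum_{\mathbf i}w^1_{i_1}\cdots w^K_{i_K}\,\delta_{\boldsymbol\theta_{\mathbf i}}\times\rho_{\mathbf i}\Big),\qquad
\mathbb E[\rho_{\mathbf i_1}\times\cdots\times\rho_{\mathbf i_n}\mid W_1,\dots,W_K]=\Lambda_F(\mathbf s). \tag{5}
$$

*Here $F$ is the pattern of $\mathbf i_1,\dots,\mathbf i_n$, the vector $\mathbf s$ lists the log-sociabilities of their nodes, and the probability kernels $\Lambda_F$ satisfy $\Lambda_F(\mathbf s+\mathbf u)=\Lambda_F(\mathbf s)$ for all $\mathbf u\in\mathbb R^K$.*

**Corollary 3.3.1.** *Give each entry of (1) a value drawn from $\mathcal N\big(f(\log w^1_{i_1},\dots,\log w^K_{i_K}),\tau^{-1}\big)$, where $f$ is an independent centered Gaussian process with a continuous kernel. The result is normalizable on every cube if and only if the kernel is stationary.*

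Tillinghast and Zhe take logarithms because sociabilities can be very small, and their Fourier features require a stationary kernel. Together, these two choices also make the value model survive normalization. An RBF kernel on the sociabilities themselves would not. The proof that (c) implies (b) allows $\Lambda_F$ to depend on the node locations too, so it covers their full embeddings.

## 4. Related Work

For one mode, the answer is essentially classical. Lukacs (1955) characterized the Gamma law by the independence of a sum and a ratio. The DP is characterized by neutrality properties (Doksum, 1974), and by the probability of a new species depending only on the sample size (De Blasi et al., 2015, Proposition 1). The one-mode case of our Lemma A.2 is a form of the latter result. Zhou et al. (2017) study the size-dependent partitions obtained by conditioning other completely random measures. With several modes, the intensity need not have independent increments or factor across modes, and these results do not determine it.

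For two modes, exchangeable random measures (Kallenberg, 1990; Veitch and Roy, 2015; Caron and Fox, 2017) and edge-exchangeable sequences (Cai et al., 2016; Williamson, 2016; Crane and Dempsey, 2018) are the two main frameworks for sparse graphs. Janson (2018) compares their constructions. James et al. (2024) connect particular models from the two sides by randomizing the window. Theorem 3.2 identifies all multipartite models that belong to both frameworks in every window, for any number of modes.

Several of our tools are standard. Lemma A.1 uses the familiar passage from thinning to Cox processes (Kallenberg, 2017). The Hessian argument in Section B is of the kind used for log-concave polynomials (Brändén and Huh, 2020). The Choquet–Deny theorem has a long history in characterization problems (Rao and Shanbhag, 1994).

## 5. Examples

**Without Recombination.** Let $W_1,W_2\sim\Gamma\mathrm P(1)$ be independent, and take the intensity $W_1\times\lambda+\lambda\times W_2$. Its mass on $B_\alpha$ is $\alpha(g_1+g_2)$, where $g_k=W_k([0,\alpha))$. Its normalization depends only on two DPs and on $g_1/(g_1+g_2)$. This dissociated process is therefore normalizable on cubes, although it is not of the form (4).

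**Without Dissociation.** In (1), take distinct constants $c_k$ and assign them to the modes in random order. The mass of a cube has the same law under every assignment. The mixture is recombining and normalizable on cubes, and again it is not of the form (4).

**A Direct Check of (2).** Let $\xi$ be the intensity of (2) restricted to one cube $B_\alpha$. Normalizability there would make

$$\mathbb E[\xi^{\otimes2}(F)\,\xi(B_\alpha)]\,/\,\mathbb E[\xi^{\otimes2}(F)]$$

the same for all two-entry patterns $F$, by the proof of Lemma A.1. A pattern with $\ell$ connected components and node degrees $d_v$ has expected weight $R^{\ell}\prod_v\big(\alpha\,(d_v-1)!\big)$. Hence the ratio for two entries that share a node exceeds the ratio for two disjoint entries by

$$
(1-1/R)\big[(\alpha+2)^K-2(\alpha+1)^K+\alpha^K\big].
$$

For $K,R\ge2$ this is positive, so (2) fails on every individual cube.

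## 6. Conclusion

We have determined when a sparse tensor process can be replaced exactly by a fixed-size model with one prior. Up to the stated degeneracies, the indices must come from a product of Gamma processes, and the values must depend on the log-sociabilities in a stationary way. Richer processes need a prior that depends on the sample size. We have not classified the cube case without the two hypotheses of Theorem 3.1, or processes whose modes share one node set.

## References

Barbour, A. D. and Hall, P. (1984). On the rate of Poisson convergence. *Math. Proc. Cambridge Philos. Soc.*, 95:473–480.

Blackwell, D. and MacQueen, J. B. (1973). Ferguson distributions via Pólya urn schemes. *Ann. Statist.*, 1:353–355.

Brändén, P. and Huh, J. (2020). Lorentzian polynomials. *Ann. of Math.*, 192:821–891.

Cai, D., Campbell, T., and Broderick, T. (2016). Edge-exchangeable graphs and sparsity. In *NIPS*.

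Caron, F. and Fox, E. B. (2017). Sparse graphs using exchangeable random measures. *J. R. Stat. Soc. B*, 79:1295–1366.

Choquet, G. and Deny, J. (1960). Sur l'équation de convolution $\mu=\mu*\sigma$. *C. R. Acad. Sci. Paris*, 250:799–801.

Crane, H. and Dempsey, W. (2018). Edge exchangeable models for interaction networks. *J. Amer. Statist. Assoc.*, 113:1311–1326.

De Blasi, P., Favaro, S., Lijoi, A., Mena, R. H., Prünster, I., and Ruggiero, M. (2015). Are Gibbs-type priors the most natural generalization of the Dirichlet process? *IEEE TPAMI*, 37:212–229.

Doksum, K. (1974). Tailfree and neutral random probabilities and their posterior distributions. *Ann. Probab.*, 2:183–201.

Ferguson, T. S. (1973). A Bayesian analysis of some nonparametric problems. *Ann. Statist.*, 1:209–230.

James, L. F., Lee, J., and Ross, N. (2024). Network and interaction models for data with hierarchical granularity via fragmentation and coagulation. arXiv:2408.04866.

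Janson, S. (2018). On edge exchangeable random graphs. *J. Stat. Phys.*, 173:448–484.

Kallenberg, O. (1990). Exchangeable random measures in the plane. *J. Theoret. Probab.*, 3:81–136.

Kallenberg, O. (2005). *Probabilistic Symmetries and Invariance Principles*. Springer.

Kallenberg, O. (2017). *Random Measures, Theory and Applications*. Springer.

Korwar, R. M. and Hollander, M. (1973). Contributions to the theory of Dirichlet processes. *Ann. Probab.*, 1:705–711.

Last, G. and Penrose, M. (2017). *Lectures on the Poisson Process*. Cambridge University Press.

Lukacs, E. (1955). A characterization of the gamma distribution. *Ann. Math. Statist.*, 26:319–324.

Rao, C. R. and Shanbhag, D. N. (1994). *Choquet–Deny Type Functional Equations with Applications to Stochastic Models*. Wiley.

Tillinghast, C., Wang, Z., and Zhe, S. (2022). Nonparametric sparse tensor factorization with hierarchical Gamma processes. In *ICML*.

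Tillinghast, C. and Zhe, S. (2021). Nonparametric decomposition of sparse tensors. In *ICML*.

Veitch, V. and Roy, D. M. (2015). The class of random graphs arising from exchangeable random measures. arXiv:1512.03099.

Williamson, S. A. (2016). Nonparametric network models for link prediction. *J. Mach. Learn. Res.*, 17.

Zhou, M., Favaro, S., and Walker, S. G. (2017). Frequency of frequencies distributions and size-dependent exchangeable random partitions. *J. Amer. Statist. Assoc.*, 112:1623–1635.

---

# Supplementary Material

Throughout, $\mathcal W$ is either the family of all cubes or the family of all windows. We abbreviate $\xi(B\times\mathcal Y)$ to $\xi(B)$.

A finite measure on tuples of distinct locations that is invariant under interval swaps is uniform, since it gives equal mass to all off-diagonal cells of each dyadic grid. Hence, given the pattern of a sample from a window, its distinct node locations are independent and uniform.

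## A. Reduction to a Recursion

**Lemma A.1.** *$T$ is normalizable on $\mathcal W$ if and only if $T\sim\mathrm{PPP}(\xi)$ for an exchangeable random measure $\xi$ with the following property. For each $B_{\mathbf a}\in\mathcal W$, given $\xi(B_{\mathbf a})>0$, the mass $\xi(B_{\mathbf a})$ is independent of $\xi|_{B_{\mathbf a}}/\xi(B_{\mathbf a})$. The latter then has the law of $P_{\mathbf a}$.*

*Proof.* Sufficiency is immediate. For necessity, fix a window $B$ inside a large cube $B_\beta$. One draw from $P_\beta$ has a uniform index, so $\mathbb EP_\beta(B)=|B|/\beta^K$.

The total variation distance between $\mathrm{Binomial}(N,p)$ and $\mathrm{Poisson}(Np)$ is at most $p$ (Barbour and Hall, 1984). On $B$, the process $T$ is therefore within distance $|B|/\beta^K$ of the Cox process $\mathrm{PPP}(NP_\beta)$. A distributional limit of Cox processes is a Cox process, and the law of a Cox process determines that of its intensity (Kallenberg, 2017, Chapters 3–4). So $T\sim\mathrm{PPP}(\xi)$ with $\xi$ exchangeable.

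Now let $B=B_{\mathbf a}\in\mathcal W$. Let $h$ be a bounded function of $n$ entries in $B$ with $\mathbb EP_{\mathbf a}^{\otimes n}(h)=0$. Sum $h$ over ordered $n$-tuples of entries of $T$ in $B$, chosen without replacement. For $0<u<1$, the two descriptions of $T$ give

$$
0=\mathbb E\Big[(1-u)^{N_{\mathbf a}-n}\sum h\Big]=\mathbb E\big[\xi^{\otimes n}(h)\,e^{-u\xi(B)}\big].
$$

By uniqueness of Laplace transforms, $\mathbb E[\xi^{\otimes n}(h)\mid\xi(B)]=0$. Thus, on $\{\xi(B)>0\}$, the conditional moment measures of $\xi|_B/\xi(B)$ given $\xi(B)$ are those of $P_{\mathbf a}$. Moment measures determine the law of a random probability measure. ∎

From now on $P_{\mathbf a}$ denotes this normalized restriction. For a pattern $F$, let $v_k(F)$ be its number of nodes in mode $k$, and put $\mathbf a^{v(F)}=\prod_ka_k^{v_k(F)}$. Write $F'\succ F$ if $F'$ extends $F$ by one entry. Let $D_n$ be the pattern of $n$ node-disjoint entries.

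The law $\mathrm{Ewens}(\vartheta)$ gives a partition with block sizes $n_1,\dots,n_v$ probability proportional to $\vartheta^v\prod_i(n_i-1)!$. For $\vartheta=\infty$ all blocks are singletons.

**Lemma A.2.** *For $B_{\mathbf a}\in\mathcal W$, let $Q_{\mathbf a}$ be the pattern law of an exchangeable sequence of entries. Suppose that, for patterns with $n$ entries,*

$$
Q_{\mathbf a}(F)=t(F)\,\mathbf a^{v(F)}/m_n(\mathbf a),\qquad t(D_n)=1. \tag{6}
$$

*Then, on $\mathcal W$, we have $m_n(\mathbf a)=\prod_{j=0}^{n-1}r(j,\mathbf a)$ and*

$$
\sum_{F'\succ F}t(F')\,\mathbf a^{v(F')-v(F)}=r(n,\mathbf a)\,t(F), \tag{7}
$$

*where $r$ is the polynomial*

$$
r(n,\mathbf a)=\sum_{S\subseteq\{1,\dots,K\}}\Big(\prod_{k\notin S}a_k\Big)\sum_{\pi\text{ partition of }S}t_\pi\,n(n-1)\cdots(n-|\pi|+1). \tag{8}
$$

*Here $t_\pi$ is the weight of the pattern with $|\pi|$ disjoint entries and one more entry, which agrees with the $i$-th of them exactly on the $i$-th block of $\pi$. In particular $t_\emptyset=1$.*

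*If $K=1$, then $Q_a=\mathrm{Ewens}(a/c)$ for a constant $c\ge0$.*

*Proof.* The identity $\sum_{F'\succ F}Q_{\mathbf a}(F')=Q_{\mathbf a}(F)$ is (7) with $m_{n+1}/m_n$ in place of $r$. Taking $F=D_n$ shows that this ratio is a polynomial whose term of degree $K$ is $a_1\cdots a_K$. Comparing terms of degree $K$ for general $F$ shows that adding a disjoint entry leaves $t$ unchanged.

An extension of $D_n$ is specified by the set $S$ of modes in which it reuses a node, together with a map $S\to\{1,\dots,n\}$. Grouping these maps by their fibers gives (8).

For $K=1$ we have $r=a+cn$ with $c\ge0$. So $t$ is a symmetric function of the block sizes, is unchanged by deleting a singleton, and satisfies

$$
\sum_i t(n_1,\dots,n_i+1,\dots,n_v)=cn\,t(n_1,\dots,n_v).
$$

These relations determine $t$, by induction on $n$ and then on the smallest block size $s$. If $s=1$, delete that block. If $s\ge2$, apply the displayed relation to the pattern with that block reduced to $s-1$. One term is the unknown, and every other term on the left has a block of size $s-1$. Finally, $t=c^{n-v}\prod_i(n_i-1)!$ satisfies the relations. ∎

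**Lemma A.3.** *Let $T$ be normalizable on $\mathcal W$.*

*(i) Every window has positive $\xi$-mass a.s. For $B_{\mathbf a}\subseteq B_{\mathbf b}$ in $\mathcal W$, the ratio $\xi(B_{\mathbf a})/\xi(B_{\mathbf b})$ is independent of $P_{\mathbf a}$.*

*(ii) The pattern laws $Q_{\mathbf a}$ of draws from $P_{\mathbf a}$ satisfy (6).*

*(iii) $\xi=Z\xi_0$, where $Z>0$ is independent of $\xi_0$, and $\beta^KP_\beta\to\xi_0$ in probability as $\beta\to\infty$. For $B_{\mathbf a}\in\mathcal W$, the mass $\xi_0(B_{\mathbf a})$ is independent of $P_{\mathbf a}$ and has $n$-th moment $m_n(\mathbf a)$.*

*Proof.* **Independence.** Let $X=\xi(B_{\mathbf a})/\xi(B_{\mathbf b})$, and condition on $\xi(B_{\mathbf a})>0$. On $\{\xi(B_{\mathbf b})>0\}$, this event and the pair $(X,P_{\mathbf a})$ are determined by $P_{\mathbf b}$. So $\xi(B_{\mathbf b})$ remains independent of $(X,P_{\mathbf a})$. For a bounded centered function $g$ of $P_{\mathbf a}$ and real $u$,

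$$
0=\mathbb E[g\,\xi(B_{\mathbf a})^{iu}]=\mathbb E[gX^{iu}]\;\mathbb E[\xi(B_{\mathbf b})^{iu}].
$$

The last factor is nonzero near $u=0$. The function $\zeta\mapsto\mathbb E[gX^\zeta]$ is analytic for $\operatorname{Re}\zeta>0$ and continuous up to the imaginary axis. It vanishes on a segment of that axis, so it vanishes identically by Schwarz reflection. Hence $X$ and $P_{\mathbf a}$ are independent under this conditioning.

**Part (ii).** Put $\phi(\zeta)=\mathbb E[X^\zeta1_{X>0}\mid\xi(B_{\mathbf b})>0]$. Compute in two ways the probability that $n\ge1$ draws from $P_{\mathbf b}$ have pattern $F$ and all fall in $B_{\mathbf a}$:

$$
Q_{\mathbf b}(F)\,\mathbf a^{v(F)}/\mathbf b^{v(F)}=\phi(n)\,Q_{\mathbf a}(F).
$$

Any two windows lie in a common cube. So the functions $F\mapsto Q_{\mathbf a}(F)/\mathbf a^{v(F)}$ on $n$-entry patterns are all proportional.

The masses of the boxes $[j,j+1)^K$ form an exchangeable sequence, and each is positive with positive probability. By de Finetti's theorem, any $n$ of them are simultaneously positive with positive probability. Thus $Q_{\mathbf a}(D_n)>0$, and (6) follows. Moreover $\phi(n)=m_n(\mathbf a)/m_n(\mathbf b)$.

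**Positivity.** The function

$$
\big[r(\zeta,\mathbf b)\phi(\zeta+1)-r(\zeta,\mathbf a)\phi(\zeta)\big]/(1+\zeta)^K
$$

is bounded and analytic for $\operatorname{Re}\zeta>0$, and it vanishes at $1,2,\dots$. These zeros violate the Blaschke condition, so the function is zero. Let $\zeta\downarrow0$, and use $r(0,\mathbf a)=|B_{\mathbf a}|$ and $\phi(1)=|B_{\mathbf a}|/|B_{\mathbf b}|$. This gives $\Pr(X>0\mid\xi(B_{\mathbf b})>0)=1$. Since $\xi\ne0$ a.s., letting $B_{\mathbf b}$ grow completes (i).

**Part (iii).** Put $Z_\beta=\xi(B_\beta)/\beta^K$. For $\beta'\ge\beta$, the formula for $\phi(n)$ shows that $Z_\beta/Z_{\beta'}$ has mean $1$ and second moment at most $r(1,\beta)/\beta^K$, which tends to $1$. So $\log Z_\beta$ is Cauchy in probability, and $Z_\beta\to Z\in(0,\infty)$.

Set $\xi_0=\xi/Z$. The independent pair $(Z_\beta,\beta^KP_\beta)$ converges in probability to $(Z,\xi_0)$. The variable $\beta^KP_\beta(B_{\mathbf a})$ is independent of $P_{\mathbf a}$ by (i). Its $n$-th moment is $\beta^{Kn}m_n(\mathbf a)/m_n(\beta)$, which tends to $m_n(\mathbf a)$. As this holds for every $n$, uniform integrability gives the moments of the limit. ∎

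By (iii), for an index process the pattern laws on cubes determine the law of $\xi_0$. To prove Theorems 3.1 and 3.2, it therefore suffices to identify these laws and, in Theorem 3.1, to show that $Z$ is constant.

## B. Proof of Theorem 3.1

Process (1) is clearly dissociated and recombining. It is normalizable by Lemma A.1 and the Gamma–Dirichlet independence.

For the converse, dissociation passes to $\xi$, because the Laplace functional of $T$ at $f$ is that of $\xi$ at $1-e^{-f}$. For each $\alpha$, we have $\mathbb E\xi_0(B_\beta\setminus[\alpha,\beta)^K)=o(\beta^K)$. So $Z$ is the limit in probability of $\xi([\alpha,\beta)^K)/\beta^K$, and it is independent of $\xi|_{B_\alpha}$. Since $\alpha$ is arbitrary, $Z$ is independent of itself and hence constant. We may thus work with $\xi=\xi_0$.

Let $t_*$ be the coefficient $t_\pi$ for the partition of all $K$ modes into singletons. Recombination says that $t_*>0$. By (8), $r(n,\alpha)\sim t_*n^K$ as $n\to\infty$, for every $\alpha\ge0$. Therefore, for $\alpha>0$,

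$$
m_n(\alpha)=t_*^n\,(n!)^K\,e^{o(n)}. \tag{9}
$$

**Step 1: inequality (3).** Let $x$ and $x'$ be the $P_{2\alpha}$-masses of $[0,\alpha)^K$ and $[\alpha,2\alpha)^K$. Dissociation and Lemma A.3(iii) give

$$
m_n(\alpha)\,m_{n'}(\alpha)=m_{n+n'}(2\alpha)\,\mathbb E[x^nx'^{\,n'}].
$$

Fix a rational $s\in(0,1)$, and take $n=sL$ and $n'=(1-s)L$. Take $L$-th roots and let $L\to\infty$. By (9), the essential supremum of $x^sx'^{\,1-s}$ is $(s^s(1-s)^{1-s})^K$. Hence, almost surely, for all rational $s\in(0,1)$,

$$
\Big(\frac{x^{1/K}}{s}\Big)^{s}\Big(\frac{x'^{\,1/K}}{1-s}\Big)^{1-s}\le1 .
$$

The supremum of the left side over $s$ is $x^{1/K}+x'^{\,1/K}$. This proves (3).

**Step 2: operations on the support.** Divide $\mathbb R_+^K$ into cells of side $2^{-j}$. Their $\xi$-masses form an infinite tensor. Call a finite tensor *admissible* if it lies in the support of the law of the corner with the same dimensions. We claim that admissibility is preserved by permuting slices, duplicating a slice, and appending a zero slice, in any mode.

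Permutations are covered by exchangeability. Fix a mode and finite ranges in the other modes. By de Finetti's theorem, the slices are conditionally i.i.d. with some random law $\mu$. For neighborhoods $O_i$ of the slices of an admissible tensor, $\mathbb E\prod_i\mu(O_i)>0$. Repeating a factor keeps this expectation positive, which handles duplication.

For a zero slice, it suffices to show that $0\in\operatorname{supp}\mu$ a.s. By the constant term of (7), draw $n+1$ from $P_\alpha$ uses only old nodes with probability $r(n,0)/r(n,\alpha)$, which tends to $1$. A diffuse part of a one-mode marginal would produce new nodes at a fixed positive rate. So these marginals are purely atomic.

The mass along our mode, with the other modes in their fixed ranges, is thus a purely atomic exchangeable random measure on $\mathbb R_+$. Exchangeable random measures on $\mathbb R_+$ are mixtures of subordinators (Kallenberg, 2005, Chapter 1), and here the drift is zero. An increment of a driftless subordinator is arbitrarily small with positive probability. Its conditional law is the law of the slice total under $\mu$, since both are the limiting empirical law of the slice totals. The claim follows.

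**Step 3: admissible tensors have rank one.** For a nonzero admissible tensor $C$, define

$$
p(\mathbf l)=\sum_{\mathbf i}C_{\mathbf i}\,l^1_{i_1}\cdots l^K_{i_K}.
$$

Let $\mathbf l,\mathbf l'$ be positive integer vectors, and let $L$ be large. By Step 2, we can build an admissible tensor with $2L$ slices in each mode as follows. In mode $k$, the first $L$ slices consist of $l^k_i$ copies of each slice $i$, padded with zero slices. The last $L$ are formed from $\mathbf l'$ in the same way. Inequality (3) is a closed condition, so it holds throughout the support:

$$
p(\mathbf l)^{1/K}+p(\mathbf l')^{1/K}\le p(\mathbf l+\mathbf l')^{1/K}.
$$

By homogeneity and continuity, $p^{1/K}$ is concave on the positive orthant. So $\log p$ is concave, and its Hessian $H$ is negative semidefinite.

Let $\mathbf d=\nabla\log p$, and let $\mathbf u$ be supported on mode $k$. Since $p$ is linear in $\mathbf l^k$, we have $\mathbf u^\top H\mathbf u=-(\mathbf u^\top\mathbf d)^2$. By semidefiniteness, $\mathbf u^\top\mathbf d=0$ implies $H\mathbf u=0$.

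Let $\mathbf e$ equal $\mathbf l^k$ on mode $k$ and zero elsewhere. Euler's identity gives $\mathbf e^\top\mathbf d=1$. Differentiating it shows that $H\mathbf e$ vanishes outside mode $k$. Every $\mathbf u$ supported on mode $k$ is a multiple of $\mathbf e$ plus a vector on that mode orthogonal to $\mathbf d$. Hence all mixed derivatives of $\log p$ across modes vanish. So $p$ is a product of one linear form per mode, and $C$ has rank one.

Each corner is admissible a.s., for every $j$. It follows that $\xi$ restricted to any cube is a.s. a product measure.

**Step 4: the factors.** Write $P_\alpha=P^1\times\cdots\times P^K$. The factor $P^k$ can be read from the box whose $k$-th side is $[0,\alpha)$ and whose other sides are $[k\alpha,(k+1)\alpha)$. This box has positive mass by exchangeability and Lemma A.3(i). These $K$ boxes have disjoint sides in every mode, so $P^1,\dots,P^K$ are independent.

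Thus $Q_\alpha$ is the product of its one-mode marginals. Evaluating (6) at patterns with singletons outside mode $k$ shows that the $k$-th marginal satisfies (6) with $K=1$. By Lemma A.2 it is $\mathrm{Ewens}(\alpha/c_k)$, and recombination forces $c_k>0$. These are the pattern laws of (1) (Blackwell and MacQueen, 1973). ∎

*Proof of Corollary 3.1.1.* All three processes are dissociated and recombining, so it suffices to see that none has the form (1). A sum of two or more products with linearly independent factors is not a product measure. The hierarchical process with one summand has factors with Laplace exponent $\log(1+\log(1+u))$, so they are not Gamma processes. The merged process has no repeated entries, whereas (1) has some with positive probability. ∎

## C. Proof of Theorem 3.2

Process (4) is normalizable by Lemma A.1. Conversely, suppose $T$ is normalizable on all windows. Then (7) is a polynomial identity in $a_1,\dots,a_K$.

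**Step 1: the groups.** Fix $k$ and the other side lengths $\mathbf a_{-k}$. Sum (6) over the partitions in the other modes, and rescale so that the all-singleton partition has weight one. Lemma A.2 shows that the partition in mode $k$ is $\mathrm{Ewens}(a_k/\gamma_k)$ for some $\gamma_k=\gamma_k(\mathbf a_{-k})\ge0$. Computing the probability of a new node in mode $k$ from (7) gives

$$
\frac{a_k\,\partial r(n,\mathbf a)/\partial a_k}{r(n,\mathbf a)}=\frac{a_k}{a_k+n\gamma_k}. \tag{10}
$$

Factor $r$ into irreducibles in $\mathbb R[n,a_1,\dots,a_K]$. Each $a_k$ occurs in exactly one factor, because $r$ has degree one in it. The coefficient of $a_1\cdots a_K$ is $1$, so no factor involves $n$ alone. Thus $r=\prod_{G\in\mathcal G}q_G$ for a partition $\mathcal G$ of the modes. We may assume that the coefficient of $a^G=\prod_{k\in G}a_k$ in $q_G$ is $1$. Since $r(0,\mathbf a)=a_1\cdots a_K$, we have $q_G(0,\mathbf a)=a^G$.

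For $k\in G$, write $q_G=a_kA+C$ with $A$ and $C$ free of $a_k$. They are coprime by irreducibility. Equation (10) gives $C=n\gamma_kA$ for integer $n\ge0$ and positive $\mathbf a$. Hence, as polynomials,

$$
C(n,\mathbf a)\,A(1,\mathbf a)=n\,C(1,\mathbf a)\,A(n,\mathbf a).
$$

So $A$ divides the nonzero polynomial $A(1,\cdot)$. It is therefore free of $n$, and setting $n=0$ gives $A=a^G/a_k$. This holds for all $k\in G$, so $C$ depends only on $n$. The last display then gives

$$
q_G=a^G+c_Gn,\qquad c_G\ge0 .
$$

For $k,l\in G$, no monomial of $r(1,\mathbf a)$ contains $a_k$ without $a_l$. So two entries agree in mode $k$ if and only if they agree in mode $l$. By (10), the common partition is $\mathrm{Ewens}(a^G/c_G)$. Since locations are uniform, the law of the $G$-marginal of $P_{\mathbf a}$ does not depend on the side lengths outside $G$.

**Step 2: $P_{\mathbf a}$ is a product.** Fix $G$. Let $U\subseteq B_{\mathbf a}$ be a window obtained by shortening sides in $G$, and $V\subseteq B_{\mathbf a}$ one obtained by shortening the other sides. Put

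$$
X=P_{\mathbf a}(U),\qquad Y=P_{\mathbf a}(V),\qquad J=P_{\mathbf a}(U\cap V),\qquad \eta=|V|/|B_{\mathbf a}|.
$$

We compute three expectations.

- By Lemma A.3(i), $J/Y$ is independent of $Y$. By Step 1, it has the law of $X$. So $\mathbb E[J^2/Y]=\eta\,\mathbb EX^2$.
- Likewise $J/X$ is independent of $X$, and it has mean $\eta$. So $\mathbb E[JX]=\eta\,\mathbb EX^2$.
- $\mathbb E[X^2Y]$ is the probability that two draws lie in $U$ and a third lies in $V$. Given the pattern, these events concern independent locations, and the second has probability $\eta$. So $\mathbb E[X^2Y]=\eta\,\mathbb EX^2$.

It follows that $\mathbb E[(J-XY)^2/Y]=0$. Taking all rational side lengths shows that $P_{\mathbf a}=P^G\times P^{G^c}$ a.s., where the factors are its marginals.

**Step 3: the groups are independent.** Choose $k\in G$. Let $U_1\subset\cdots\subset U_m=B_{\mathbf a}$ be windows that differ only in side $k$. By Lemma A.3(i), the ratio $\xi(U_j)/\xi(U_{j+1})$ is independent of the normalized restriction of $\xi$ to $U_j$. That restriction determines all earlier ratios and, by Step 2, it determines $P^{G^c}$.

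So the vector of ratios is independent of $P^{G^c}$, and hence so is the mode-$k$ marginal of $P_{\mathbf a}$. Together with Step 2, this shows that the partition of group $G$ is independent of the partitions in the other modes. Therefore $Q_{\mathbf a}$ is the product of the laws $\mathrm{Ewens}(a^G/c_G)$. These are the pattern laws of (4). ∎

*Proof of Corollary 3.2.1.* For $\vartheta<\infty$, the number of blocks among the first $N$ elements of an $\mathrm{Ewens}(\vartheta)$ partition is a.s. asymptotic to $\vartheta\log N$ (Korwar and Hollander, 1973). For $\vartheta=\infty$ it is $N$. ∎

## D. Proof of Theorem 3.3

For a window $B_{\mathbf a}$, put $g_k=W_k([0,a_k))$ and $\omega^k_j=w^k_j/g_k$. Let $\mathcal D$ denote the $K$ Dirichlet processes on the window. They are independent of $\mathbf g=(g_1,\dots,g_K)$. Write $W=(W_1,\dots,W_K)$.

**(c) implies (b).** Given $W$ and $N_{\mathbf a}=n$, the indices are i.i.d. from the product of the DPs. Their values have law $\Lambda_F(\log\boldsymbol\omega+\log\mathbf g)=\Lambda_F(\log\boldsymbol\omega)$. This description depends only on $\mathcal D$, which is independent of $N_{\mathbf a}$. It also describes, given $W$, the first $n$ draws from the normalized intensity in (5). So $T$ is normalizable.

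Clearly (b) implies (a). Assume (a), and let $\xi$ be the intensity from Lemma A.1. Its index marginal is $z\,W_1\times\cdots\times W_K$. The factors are determined by $\xi$, since $W_k([0,\beta))/\beta\to1$. Disintegration gives the first formula in (5).

**Step 1: existence of $\Lambda_F$.** A *placement* $\mathbf j$ of $F$ assigns distinct atoms of $W_k$ to its nodes in mode $k$, for each $k$. It has locations $\boldsymbol\theta_{\mathbf j}$, log-sociabilities $\mathbf s_{\mathbf j}$, and a product law $\rho_{\mathbf j}$ for its $n$ values. Let $W^{-\mathbf j}$ be $W$ with these atoms removed. Consider the measure

$$
\mathsf C=\mathbb E\sum_{\mathbf j}\delta_{(\boldsymbol\theta_{\mathbf j},\,W^{-\mathbf j},\,\mathbf s_{\mathbf j})}\times\rho_{\mathbf j}.
$$

By the multivariate Mecke formula (Last and Penrose, 2017, Chapter 4), its marginal on the first three coordinates is $\text{Lebesgue}\times\text{law}(W)\times\nu$. Here $\nu$ is the product of the Lévy measures on the logarithmic scale, and it has a positive density. We claim that

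$$
\mathsf C=\text{Lebesgue}\times\text{law}(W)\times\nu(d\mathbf s)\,\Lambda_F(\mathbf s;d\mathbf y) \tag{11}
$$

for some probability kernel $\Lambda_F$.

Let $E$ be a Borel set of pairs $(\mathbf s,\mathbf y)$ with $\mathbf s$ bounded. Let $I$ be a product of dyadic intervals of equal length, one for each node of $F$, disjoint within each mode. Put

$$
\Phi=\sum_{\mathbf j:\,\boldsymbol\theta_{\mathbf j}\in I}\rho_{\mathbf j}\{\mathbf y:(\mathbf s_{\mathbf j},\mathbf y)\in E\}.
$$

This variable is integrable, and exchangeability makes $\mathbb E\Phi$ proportional to $|I|$.

Let $\Psi$ be a bounded function of $W$ on finitely many bounded intervals that, in each mode, avoid those of $I$. Swapping these intervals with disjoint distant translates leaves $\Phi$ unchanged and turns $\Psi$ into i.i.d. copies. Averaging over the swaps and using the law of large numbers gives $\mathbb E[\Phi\Psi]=\mathbb E\Phi\,\mathbb E\Psi$.

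The events described by such $I$ and indicators $\Psi$ form a $\pi$-system. Up to null sets they generate the $\sigma$-field of $(\boldsymbol\theta_{\mathbf j},W^{-\mathbf j})$, because $W^{-\mathbf j}$ has no mass at $\boldsymbol\theta_{\mathbf j}$. This proves (11), which is the second formula in (5).

**Step 2: a convolution equation.** Fix a cube $B_\alpha$, and number its atoms in each mode by decreasing weight. Fix a placement $\mathbf j$ in these terms and a bounded function $h$ of $n$ values. Put $\ell(\mathbf s)=\int h(\mathbf y)\Lambda_F(\mathbf s;d\mathbf y)$.

Both $\mathcal D$ and $\rho_{\mathbf j}(h)$ are functions of $P_\alpha$. By Lemma A.1, they are jointly independent of $g_1\cdots g_K$. So weighting the probability measure by $g_1\cdots g_K$ does not change $\mathbb E[\rho_{\mathbf j}(h)\mid\mathcal D]$.

The $g_k$ are independent Gamma variables with shapes $b_k=\alpha/c_k$. The weighting turns them into independent Gamma variables $g_k^+$ with shapes $b_k+1$ and the same scales. By Step 1,

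$$
\mathbb E\,\ell(\mathbf s+\log\mathbf g)=\mathbb E\,\ell(\mathbf s+\log\mathbf g^+) \tag{12}
$$

holds a.s. at $\mathbf s=\log\boldsymbol\omega_{\mathbf j}$, for every $\mathbf j$. By the Mecke formula, the mean measure of the points $\boldsymbol\omega_{\mathbf j}$ has positive density wherever the coordinates of each mode are positive with sum less than one. So (12) holds for almost every $\mathbf s$ in the corresponding region.

**Step 3: stationarity.** By Fubini's theorem, for almost every $\mathbf s$, the bounded function $\varphi(\mathbf u)=\ell(\mathbf s+\mathbf u)$ satisfies

$$
\mathbb E\,\varphi(\mathbf u+\log\mathbf g)=\mathbb E\,\varphi(\mathbf u+\log\mathbf g^+)=:\psi(\mathbf u)
$$

for almost every $\mathbf u$ in a translate of the negative orthant. With $\zeta_k=e^{-u_k}/c_k$,

$$
\psi(\mathbf u)=\int_{\mathbb R_+^K}\varphi(\log\mathbf x)\prod_k\frac{\zeta_k^{\,b_k+1}x_k^{b_k}e^{-\zeta_kx_k}}{\Gamma(b_k+1)}\,d\mathbf x, \tag{13}
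$$

and the other side has the same form with $b_k-1$ in place of $b_k$. Both sides are real analytic, so they agree on all of $\mathbb R^K$.

Now $g_k$ has the law of $g_k^+V_k$, where the $V_k\sim\mathrm{Beta}(b_k,1)$ are independent of each other and of $\mathbf g^+$. Hence $\psi(\mathbf u)=\mathbb E\,\psi(\mathbf u+\log\mathbf V)$. By the theorem of Choquet and Deny (1960), a bounded continuous solution of this equation is invariant under translation by the support of $\log\mathbf V$. That support is the negative orthant, so $\psi$ is constant. By (13) and uniqueness of Laplace transforms, $\varphi$ is constant almost everywhere.

Applying this to a countable determining family of functions $h$ shows that $\Lambda_F$ has a version invariant under all shifts $\mathbf u$. This is (c). ∎

*Proof of Corollary 3.3.1.* Here $\Lambda_F$ is a centered Gaussian law whose covariance is the kernel matrix plus $\tau^{-1}\mathbf I$. A stationary kernel $\kappa$ makes it shift invariant. Conversely, the law of $T$ determines $\Lambda_F$ almost everywhere, by (11). For $F=D_2$, invariance and continuity give $\kappa(\mathbf s+\mathbf u,\mathbf s'+\mathbf u)=\kappa(\mathbf s,\mathbf s')$ for all $\mathbf s,\mathbf s',\mathbf u\in\mathbb R^K$. ∎
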